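# The Price of Myopia: Informative Path Planning without Lookahead in Spatially Stationary Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot or sensor network that answers a continuous query must repeatedly choose tours that keep its estimate of a changing field accurate. How much is lost by choosing them without looking ahead? We study this question for Gaussian fields on a $d$-dimensional grid. Each tour pays its length plus a launch cost $\ell$, which is at most the side of the grid, and the average posterior variance is constrained at every timestep.

For fields that are stationary in space, with arbitrary dependence across time, we analyze a simple rule: while the current constraint is violated by more than $\varepsilon v$, run a random straight transect. Here $v$ is the mass of a common upper bound on the spatial spectra. It equals the prior variance if the spatial covariance is constant in time. The expected cost is $O(\varepsilon^{-4}\Lambda^d)$ times that of the optimal nonmyopic plan without slack, where $\Lambda=\log(\ell(2+v/\sigma^2))$ and $\sigma^2$ is the noise variance. The bound uses no submodularity and does not depend on the horizon. For fixed $\varepsilon\le1/8$ it is nearly tight: every planner without lookahead loses a factor $\Omega((\Lambda/\log\Lambda)^d)$ on some instances.

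For arbitrary Gaussian fields, with constant relative slack and thresholds at least $\sigma^2$, the worst-case loss has the order of $\ell$ times the logarithm of the signal-to-noise ratio.

## Introduction

Monitoring a lake, a crop or a building means collecting measurements again and again, and most of the energy goes into reaching the places where they are taken. A measurement also stays useful after it is taken, so the best tour for today can depend on what will be asked tomorrow.

Meliou *et al.* (2007) formalized this as *nonmyopic spatio-temporal informative path planning* (NSTIP): minimize the total cost of the tours, subject to an accuracy constraint at each timestep. Their algorithm plans over the whole horizon, and its guarantee requires a submodular measure of accuracy. Their experiments use the mean posterior variance, whose reduction need not be submodular, and report savings of up to 30% over myopic planning. This leaves two questions. Can we plan near-optimally for the variance itself? And how large can the benefit of looking ahead be?

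In this paper we address both questions for Gaussian fields on a grid, with a uniform launch cost $\ell$ per tour and a small slack in each constraint. Our contributions are:

- An algorithm without lookahead for spatially stationary fields. With additive slack $\varepsilon v$, its expected cost is within $O(\varepsilon^{-4}\Lambda^d)$ of optimal, for any temporal dependence, thresholds and horizon.
- A lower bound for all planners without lookahead. For fixed $\varepsilon\le 1/8$, it matches this guarantee up to a factor $O(\log^d\Lambda)$.
- Matching bounds, linear in $\ell$, for arbitrary Gaussian fields with constant relative slack and thresholds at least the noise variance.
- Examples showing that the usual myopic rule can lose a factor $\Omega(\ell)$ on a stationary field, and that our guarantee cannot extend to a base station inside the field.

## The Online NSTIP Problem

Fix $d\ge1$. Implicit constants depend only on $d$, and $\log$ has base 2. The sites are $\mathcal V=\{1,\dots,n\}^d$, the timesteps are $1,\dots,T$, and the phenomenon is a centered Gaussian field $X(x,t)$. A *reading* at $(x,t)$ returns $X(x,t)$ plus fresh, independent Gaussian noise of variance $\sigma^2>0$.

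A *tour* takes place within one timestep. It is a nonempty sequence of sites, with one reading per entry, in which consecutive entries differ by at most 1 in each coordinate. Its cost is its number of readings plus an integer *launch cost* $\ell$, where $2\le\ell\le n$. The launch cost pays for the trip from the base station and back. For example, up to constant factors, $\ell=n$ describes a base station at distance $\Theta(n)$ from the field. A *plan* $\mathcal P$ is a finite collection of tours, and its cost is their total cost.

The query at time $t$ consists of weights $a_t:\mathcal V\to[0,1]$ and a threshold $k_t>0$. Define

$$\mathrm{Err}_t(\mathcal P)=n^{-d}\sum_{x\in\mathcal V}a_t(x)\,\mathrm{Var}\big(X(x,t)\mid\text{readings of }\mathcal P\text{ up to time }t\big).$$

Taking $a_t\equiv1$ gives the criterion used by Meliou *et al.*, and all our lower bounds use this choice. Let $OPT$ be the least cost of a plan with $\mathrm{Err}_t\le k_t$ for all $t$.

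The model and the queries are fixed in advance. An *online* planner, which may be randomized, chooses its tours for time $t$ without seeing later queries. We allow it a slack in each threshold, while $OPT$ gets none. Its *ratio* is its expected cost divided by $OPT$. Our algorithms use covariances only up to the current time. Our lower bounds hold even if the planner knows the entire model.

We call $X$ *spatially stationary* if it is defined for all $x\in\mathbb Z^d$ and its joint law is invariant under shifts of $x$. Write $e(\theta)=e^{2\pi i\theta}$ and $\mathbb T=\mathbb R/\mathbb Z$. Each timestep then has a spectral measure $\mu_t$ on $\mathbb T^d$, with

$$\mathbb E\,X(x,t)X(0,t)=\int e(\xi\cdot x)\,d\mu_t(\xi).$$

An *envelope* is a measure $\bar\mu$ with $\bar\mu\ge\mu_t$ for all $t$, and $v$ denotes its total mass. If the spatial covariance is the same at all times, we can take $v$ to be the prior variance. The dynamics need not be Markov, separable or stationary in time.

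## Planning without Lookahead

### The Lazy Transect Algorithm

To draw a *random transect*, choose $z$ uniformly from $[-n,2n)^d$ and, independently, $u$ uniformly from $[-1,1]^d$. Put

$$x_s=\lfloor z+su\rfloor,\qquad s=0,\dots,\ell-1,$$

and keep the entries that lie in $\mathcal V$. Each coordinate is monotone in $s$, so the kept entries are consecutive. They form a tour of cost at most $2\ell$, unless there are none, in which case nothing is paid. For every $s$ and every $x\in\mathcal V$, we have $\Pr(x_s=x)=(3n)^{-d}$.

**Algorithm 1** *LazyTransects*

```
P = ∅
for t = 1 … T do
  while Err_t(P) > k_t + εv do
    add an independent random transect at time t to P
  end while
end for
```

The model decides when to launch a tour, but has no influence on where it goes. Each test is a standard posterior variance computation. The running time is therefore polynomial in $n^d$, $T$ and the size of the output.

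### Bounding the Number of Transects

The analysis has three parts.

First, a plan of cost $B$ defines a measure on spatial frequencies, which counts the degrees of freedom it learns there over the entire horizon. Frequencies in a ball of radius $r$ are hard to tell apart over distances below $1/r$. The ball therefore has measure at most $Br$, up to logarithmic factors.

Second, a random transect confuses two frequencies at distance $r$ with a weight proportional to at most $1/r$. This cancels the linear growth at every scale.

Third, we treat each transect as one round of online regression. We construct a learner whose step size at each frequency is set by the optimal plan's measure, and we bound its regret. The posterior mean is at least as accurate as this learner. Every round begins with a violated constraint, so every round adds $\Omega(\varepsilon v)$ to the regret, and there cannot be many rounds. The learner appears only in the proof.

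Put

$$\Lambda=\log\big(\ell(2+v/\sigma^2)\big),\qquad \Gamma=\Big(\frac{\Lambda}{\log\Lambda}\Big)^d+\Lambda^{d-1}\log\ell\ \le\ 2\Lambda^d .$$

**Theorem 1** *Let $X$ be spatially stationary with an envelope of mass $v>0$, and let $0<\varepsilon\le1$. For every sequence of queries, Algorithm 1 terminates almost surely and achieves $\mathrm{Err}_t\le k_t+\varepsilon v$ at every timestep. Its expected cost is $O(\varepsilon^{-4}\Gamma)\cdot OPT$.*

The proof also applies when the optimal plan may use its later readings to meet earlier thresholds.

### A Matching Lower Bound

The power $d$ cannot be lowered. With precise sensors, one compact tour can measure about $(\Lambda/\log\Lambda)^d$ derivatives of a smooth field. These can determine the field at that many later timesteps. A planner that does not know whether those timesteps will be queried cannot tell whether the tour is worth its cost.

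**Theorem 2** *For every integer $m\ge2$ there is a spatially stationary model with $v=9/8$, $\ell=n=(2m+1)^d$ and $\Lambda=\Theta(m\log m)$ such that the following holds. Every online planner that guarantees $\mathrm{Err}_t\le k_t+v/8$ has ratio at least $m^d/4$ on some sequence of thresholds.*

On these models $\Gamma=O(m^d)$. For these parameters and fixed $\varepsilon\le1/8$, Algorithm 1 is thus optimal among online planners up to a constant factor.

## Planning in Arbitrary Gaussian Models

Without stationarity, we let the model choose the sites as well. The next algorithm uses tours with a single reading and achieves a relative error guarantee. Let $p(x)$ denote the current posterior variance of $X(x,t)$.

**Algorithm 2** *LazyReadings*

```
P = ∅
for t = 1 … T do
  while Err_t(P) > (1+ε) k_t do
    draw x with probability proportional to a_t(x)(p(x) + σ²)
    add the tour (x) at time t to P
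  end while
end for
```

**Theorem 3** *Let $X$ be any Gaussian field with variances at most $v_0$. Let $k_t\ge\sigma^2$ for all $t$, and let $0<\varepsilon\le1$.*

*(a) Algorithm 2 achieves $\mathrm{Err}_t\le(1+\varepsilon)k_t$ at every timestep, with ratio $O(\varepsilon^{-1}\ell\log(1+v_0/\sigma^2))$.*

*(b) For all integers $\ell\ge3$ and $J\ge1$, there is a model with $v_0=9/8$ and $\sigma^2=8^{-J}$ on which every online planner with this accuracy has ratio $\Omega(\ell J)$ for some such thresholds.*

For constant $\ell$ and $\varepsilon$, lookahead is therefore worth at most a logarithmic factor under these conditions, whatever the covariance.

The model in part (b) is spatially stationary, but its spectrum moves over time. Its proof also shows that Theorem 1 needs a polynomial dependence on $1/\varepsilon$, and that $v$ cannot be replaced there by $v_0$.

## Evaluation

Our evaluation is analytical, and we report no experiments.

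### Comparison with Cheapest Repair

The usual myopic rule buys, at each timestep, a cheapest set of tours that meets the current constraint. We give this rule an exact solver and the same slack as Algorithm 1.

**Theorem 4** *There is a spatially stationary model with $v=1$, $\sigma^2=1/4$ and $k_t\equiv1/2$ on which cheapest repair with additive slack $1/4$ has ratio at least $\ell/32$.*

On the same model, Algorithm 1 has ratio $O(\log^d\ell)$. A large gap between cheapest repair and nonmyopic planning thus need not mean that foresight is valuable.

### The Position of the Base Station

Our cost model charges the same launch cost wherever a tour begins. Some restriction of this kind is necessary.

**Theorem 5** *Suppose instead that tours start and end at the site $(1,\dots,1)$ and cost only their number of readings. There is a spatially stationary model with $v=9/8$ and $\sigma=n^{-2}$ on which every online planner with additive slack $v/8$ has ratio $\Omega(n^{2/3})$ for some thresholds.*

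## Related Work

Meliou *et al.* (2007) reduce NSTIP to submodular orienteering (Chekuri & Pál 2005). They allow arbitrary distances, and their dependence on the slack is logarithmic. They need submodularity and knowledge of the whole horizon. Variance reduction is submodular only under additional conditions (Das & Kempe 2008; Jawaid & Smith 2015). Chamon, Pappas, & Ribeiro (2021) use an approximate form of the property for Kalman sensor selection without routing. Bosman & Olver (2020) study offline routing in which each site must be visited during given time windows.

For variance constraints with routing, Suryan & Tokekar (2020) and Dutta *et al.* (2023) treat static fields with the squared exponential kernel. Jakkala *et al.* (2026a; 2026b) allow general kernels, but measure approximation against a covering problem in which each target is certified by a single reading. We compare with the optimum under the full posterior. We know of no earlier polylogarithmic guarantee for that benchmark over all spatially stationary models, even offline.

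Work on mobile sampling studies the path length needed to recover bandlimited fields (Unnikrishnan & Vetterli 2013; Gröchenig *et al.* 2015), including along random lines (Rastogi & Kumar 2017). Avron *et al.* (2019) show that, in one dimension, a single distribution of sample points is nearly optimal for all spectra.

Several of our tools have earlier sources. Lemma 1 is a lattice version of the averaging over directions in Kaufman (1968). Lemma 2 is a dimension count in the tradition of Landau (1967). Lemma 3 uses a majorant as in the large sieve (Montgomery 1978). The regret calculation follows Cesa-Bianchi, Long, & Warmuth (1996). Algorithm 2 uses the sampling rule of randomly pivoted Cholesky (Chen *et al.* 2022). Its information potential is related to those of Srinivas *et al.* (2010) and Cohen, Musco, & Pachocki (2016).

## Conclusions

We bounded the value of lookahead for variance-constrained monitoring on a grid with uniform launch costs. For spatially stationary fields and a slack that is a small fixed fraction of the envelope mass, its worst-case value is $\Lambda^d$ up to a factor $O(\log^d\Lambda)$. Random transects, launched only when needed, achieve the upper bound. The exponent of $1/\varepsilon$ remains open between 1 and 4, as does the necessity of the term $\Lambda^{d-1}\log\ell$.

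## Proofs

**Proof [of Theorem 1].** Fix an optimal plan, of cost $B$. If $B=0$, the algorithm launches nothing, so assume $B>0$. The plan has at most $B$ readings and at most $B/\ell$ tours.

Work in the complex Hilbert space spanned by the field and by the noise in this plan's readings, with $\langle U,U'\rangle=\mathbb E\,U\overline{U'}$. Spatial shifts act unitarily on the closed span of the field. The spectral theorem gives a projection-valued measure $P$ on $\mathbb T^d$ with

$$X(x+x',t)=\int e(\xi\cdot x')\,dP(\xi)\,X(x,t),\qquad \|P(F)X(x,t)\|^2=\mu_t(F).$$

Extend each $P(F)$ by zero on the noise. Let $\Pi$ be the orthogonal projection onto the span of all readings of the optimal plan. Define a finite measure $\nu$ and a function $\varphi$ on $\mathbb T^d$ by

$$\nu(F)=\|P(F)\Pi\|_{HS}^2,\qquad \varphi(\zeta)=\min\{\ell,\,1/\|\zeta\|\}.$$

Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\|\zeta\|$ is the sup-norm distance from $\zeta$ to $\mathbb Z^d$. We use three lemmas.

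**Lemma 1** *Let $f:\mathbb Z^d\to\mathbb C$ vanish outside $\mathcal V$, and let $\hat f(\zeta)=\sum_xf(x)e(-\zeta\cdot x)$. A random transect satisfies*

$$\mathbb E\Big|\sum_sf(x_s)\Big|^2\le\frac{\ell}{(3n)^d}\int|\hat f(\zeta)|^2\varphi(\zeta)\,d\zeta .$$

**Proof.** The sum would vanish for $z\notin[-n,2n)^d$, so we may integrate $z$ over all of $\mathbb R^d$. Split $z$ into its integer part and its fractional part $z_0$. Parseval's identity in the integer part shows that the left side equals

$$(3n)^{-d}\int|\hat f(\zeta)|^2S(\zeta)\,d\zeta,\qquad S(\zeta)=\mathbb E\Big|\sum_se(\zeta\cdot\lfloor z_0+su\rfloor)\Big|^2,$$

where $z_0$ is uniform on $[0,1)^d$. Clearly $S\le\ell^2$. It remains to prove $S(\zeta)\le\ell/r$ when $r=\|\zeta\|>0$. By symmetry, assume $|\zeta_1|=r\le1/2$.

For $s-s'=h>0$, the first coordinate of $x_s-x_{s'}$ is distributed as $\lfloor z'+hu_1\rfloor$, with $z'$ uniform on $[0,1)$ and independent of $u_1$. This puts mass $1/(2h)$ on each integer strictly between $-h$ and $h$, and mass $1/(4h)$ on each of $\pm h$. Its characteristic function at $\zeta_1$ is

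$$\frac{\sin(2\pi hr)\cot(\pi r)}{2h}=\frac{\beta}{2r}\int_{-r}^re(h\theta)\,d\theta,\qquad \beta=\pi r\cot(\pi r)\in[0,1].$$

The matrix $C_{ss'}=\mathbb E\,e(\zeta_1(x_s-x_{s'})_1)$ is therefore a convex combination of the identity and the matrix with entries $\frac1{2r}\int_{-r}^re((s-s')\theta)\,d\theta$. By Parseval, the latter has norm at most $1/(2r)$. Hence $\|C\|\le1/r$.

Condition on the other coordinates, which are independent of the first. The expectation defining $S$ becomes a quadratic form of $C$ in $\ell$ numbers of modulus one, so it is at most $\ell/r$. ∎

**Lemma 2** *We have $\nu(\mathbb T^d)\le Bv/\sigma^2$ and $\sup_{\xi_0}\int\varphi(\xi-\xi_0)\,d\nu(\xi)=O(\Gamma B)$.*

**Proof.** Let $Y$ map a coefficient vector to the corresponding combination of the plan's readings. Then $Y^*Y\succeq\sigma^2I$, and $Y(Y^*Y)^{-1/2}$ is an isometry onto the range of $\Pi$. Given a finite-dimensional subspace $E$, split $P(F)Y(Y^*Y)^{-1/2}$ into its components in $E$ and $E^\perp$. This gives

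$$\nu(F)\le\dim E+\sigma^{-2}\sum_{\text{readings }(x,t)}\mathrm{dist}\big(P(F)X(x,t),E\big)^2. \tag{1}$$

Taking $E=\{0\}$ proves the first claim.

Now let $F=\{\xi:\|\xi-\xi_0\|\le r\}$ with $r\ge1/\ell$. Put

$$y=\min\{\Lambda,\ell r\},\qquad \rho=2\Lambda/y\ge2,\qquad q=\lceil60d\Lambda/\log\rho\rceil .$$

Cut each tour into pieces of $\lceil y/r\rceil$ consecutive readings, the last possibly shorter. There are at most $B/\ell+Br/y\le2Br/y$ pieces.

Consider a piece at time $t$ with first site $x'$, and a site $x$ on it. Write $\xi\in F$ as $\xi_0+\zeta$ with $|\zeta|_\infty\le r$. Then $|2\pi\zeta\cdot(x-x')|\le2\pi dy$. The Taylor polynomial of $e(\zeta\cdot(x-x'))$ of degree $q-1$ in $\zeta$ has error at most

$$\frac{(2\pi dy)^q}{q!}\le\Big(\frac{20dy}{q}\Big)^q\le\rho^{-q/2}\le2^{-\Lambda}.$$

Here we used $q/(20dy)\ge1.5\rho/\log\rho\ge\sqrt\rho$. Thus $P(F)X(x,t)$ lies within $2^{-\Lambda}\sqrt v$ of the span of the vectors

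$$\int_F\zeta^\alpha\,dP(\xi)\,X(x',t),\qquad|\alpha|<q .$$

There are at most $q^d$ such vectors per piece. Let $E$ be their span over all pieces. The last term of (1) is at most $Bv4^{-\Lambda}/\sigma^2\le B/\ell\le Br/y$. Therefore

$$\nu(F)\le3Br\,q^d/y .$$

Apply this with $r_j=2^j/\ell$ for $0\le j\le\lceil\log\ell\rceil$, and call the resulting parameters $y_j$ and $q_j$. Since $\varphi(\zeta)\le\sum_j(2/r_j)\mathbf 1[\|\zeta\|\le r_j]$, the integral in the lemma is at most $6B\sum_jq_j^d/y_j$. We bound this sum in three ranges.

- Terms with $2^j\le\sqrt\Lambda$ are $O(2^{-j}(\Lambda/\log\Lambda)^d)$.
- Terms with $\sqrt\Lambda<2^j<\Lambda$ are $O(2^{-j}\Lambda^d)$. They sum to $O(\Lambda^{d-1/2})=O((\Lambda/\log\Lambda)^d)$.
- The remaining $O(\log\ell)$ terms are each $O(\Lambda^{d-1})$.

The sum is $O(\Gamma)$. ∎

Below, $\Phi\cdot w=\sum_j\Phi_jw_j$, without conjugation.

**Lemma 3** *There are deterministic finite-dimensional complex vectors $\Phi(x,t)$, a random vector $w^*$ determined by the field, and a positive $\Psi=O(\varepsilon^{-2}\Gamma B)$, such that for all $t$:*

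*(a) $\mathbb E|w^*|^2\le v$, and $\sigma^2|\Phi(x,t)|^2\le\Psi v$ for all $x$.*

*(b) $n^{-d}\sum_{x\in\mathcal V}a_t(x)\,\mathbb E|X(x,t)-\Phi(x,t)\cdot w^*|^2\le k_t+\varepsilon v/4$.*

*(c) For every $b:\mathbb Z^d\to\mathbb C$ vanishing outside $\mathcal V$, a random transect satisfies*

$$\mathbb E\Big|\sum_sb(x_s)\Phi(x_s,t)\Big|^2\le\frac{\ell\,\Psi}{(3n)^d}\sum_x|b(x)|^2 .$$

**Proof.** Partition $\mathbb T^d$ into half-open cubic cells $c$ of side $1/n$. Put $v_c=\bar\mu(c)$ and $\lambda=\varepsilon^2/(100\cdot15^d)$. Let $Q_c$ project onto the span of the eigenvectors of $P(c)\Pi P(c)$ with eigenvalue above $\lambda$. This operator has trace $\nu(c)$, so the rank $M_c$ of $Q_c$ is at most $\nu(c)/\lambda$.

If $M_c>0$, then $P(c)\ne0$ and hence $v_c>0$. Sums involving $M_c/v_c$ below run over these cells only. For each of them, choose an orthonormal basis $(U_{c,j})_j$ of the range of $Q_c$, and set

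$$\Phi(x,t)_{c,j}=\sqrt{M_c/v_c}\,\langle X(x,t),U_{c,j}\rangle,\qquad w^*_{c,j}=\sqrt{v_c/M_c}\,U_{c,j}.$$

Let

$$\Psi=\lambda^{-1}\max\Big\{B,\ 2\sup_{\xi_0}\int\varphi(\xi-\xi_0)\,d\nu(\xi)\Big\}.$$

By Lemma 2, $\Psi=O(\varepsilon^{-2}\Gamma B)$.

*(a)* We have $\mathbb E|w^*|^2\le\sum_cv_c=v$. Also $|\Phi(x,t)|^2\le\sum_cM_c\le Bv/(\lambda\sigma^2)$.

*(b)* Fix $t$. Put

$$G(x)=\Phi(x,t)\cdot w^*=\sum_cQ_cX(x,t),\qquad R(x)=X(x,t)-G(x).$$

These two vectors are orthogonal. We first show that $\Pi R$ is small on average.

Write $\Pi R=\sum_cf_c$, where $f_c(x)=\Pi(P(c)-Q_c)X(x,t)$. By the choice of $Q_c$, we have $\|f_c(x)\|^2\le\lambda v_c$ for all $x\in\mathbb Z^d$. In an orthonormal basis of the range of $\Pi$, each coordinate of $f_c(x)$ is the integral of $e(\xi\cdot x)$ against a complex measure on $c$.

Consider the summable weight

$$\psi(x)=\prod_{j=1}^d\Big(\frac{\sin(\pi x_j/2n)}{\pi x_j/2n}\Big)^2 .$$

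It is at least $(2/\pi)^{2d}$ on $\mathcal V$. For $\zeta\in[-\frac12,\frac12]^d$,

$$\sum_{x\in\mathbb Z^d}\psi(x)e(\zeta\cdot x)=\prod_j2n(1-2n|\zeta_j|)_+ .$$

Hence $\sum_x\psi(x)\langle f_c(x),f_{c'}(x)\rangle=0$ unless $c'$ is one of the at most $3^d$ cells equal or adjacent to $c$. By Cauchy–Schwarz,

$$n^{-d}\sum_{x\in\mathcal V}\|\Pi R(x)\|^2\le n^{-d}\Big(\frac\pi2\Big)^{2d}3^d(2n)^d\lambda v\le15^d\lambda v=\frac{\varepsilon^2v}{100}.$$

Write $\|f\|_t^2=n^{-d}\sum_{x\in\mathcal V}a_t(x)\|f(x)\|^2$, and abbreviate $X(\cdot,t)$ to $X$. The optimal plan is feasible, and its later readings can only reduce variances. So

$$k_t\ge\|X\|_t^2-\|\Pi X\|_t^2\ge\|G\|_t^2+\|R\|_t^2-\Big(\|G\|_t+\frac{\varepsilon\sqrt v}{10}\Big)^2\ge\|R\|_t^2-\frac{\varepsilon v}4,$$

where the last step uses $\|G\|_t\le\sqrt v$.

*(c)* Since $Q_c\preceq P(c)$,

$$\Big|\sum_sb(x_s)\Phi(x_s,t)\Big|^2\le\sum_c\frac{M_c}{v_c}\int_c\Big|\sum_sb(x_s)e(\xi\cdot x_s)\Big|^2d\mu_t(\xi).$$

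Apply Lemma 1 to $f(x)=b(x)e(\xi\cdot x)$, and use $\mu_t(c)\le v_c$. The expectation is at most

$$\frac{\ell}{(3n)^d}\int|\hat b(\zeta)|^2\sum_cM_c\sup_{\xi\in c}\varphi(\xi+\zeta)\,d\zeta .$$

The function $1/\varphi$ is 1-Lipschitz and at least $1/\ell\ge1/n$. So $\varphi$ varies by at most a factor 2 on any translate of a cell. The inner sum is thus at most $(2/\lambda)\int\varphi(\xi+\zeta)\,d\nu(\xi)\le\Psi$. Parseval's identity completes the proof. ∎

We now count the iterations of the while loop, which we call rounds. Let $N\le\infty$ be their total number, including those with empty transects, and let $t_i$ be the timestep of round $i$. Posterior variances do not depend on observed values. Hence the event $\{i\le N\}$ and the time $t_i$ are determined by the first $i-1$ transects, independently of the field and the noise.

Put $K=3^d\Psi/\ell$, $\eta=\varepsilon/(8K)$ and $w_1=0$. In round $i$, suppress $t_i$ from the notation and let $Y_s$ be the reading at $x_s$. Define

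$$g_i=\frac{3^d}{\ell}\sum_{s:\,x_s\in\mathcal V}a(x_s)\big(Y_s-\Phi(x_s)\cdot w_i\big)\overline{\Phi(x_s)},\qquad w_{i+1}=w_i+\eta g_i .$$

For $i>N$, set $w_{i+1}=w_i$. Write $\delta_i=X-\Phi\cdot w_i$ and $\delta^*_i=X-\Phi\cdot w^*$, and put

$$L_i=n^{-d}\sum_xa(x)|\delta_i(x)|^2,\qquad L_i^*=n^{-d}\sum_xa(x)|\delta_i^*(x)|^2 .$$

Condition on the field and on all earlier rounds. Each site is read $\ell/(3n)^d$ times in expectation, so

$$\mathbb Eg_i=n^{-d}\sum_xa(x)\delta_i(x)\overline{\Phi(x)}.$$

Since $\Phi\cdot(w^*-w_i)=\delta_i-\delta_i^*$, we get

$$2\,\mathrm{Re}\big(\mathbb Eg_i\cdot\overline{(w^*-w_i)}\big)=n^{-d}\sum_x2a\,\mathrm{Re}\big(\delta_i\overline{(\delta_i-\delta_i^*)}\big)\ge L_i-L_i^* .$$

The new noise is centered and independent. Lemma 3(c), with $b=a\overline{\delta_i}$ and $a^2\le a$, bounds the noiseless part of $\mathbb E|g_i|^2$ by $KL_i$. Lemma 3(a) bounds the noise part by $Kv$. Therefore, under the same conditioning,

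$$\mathbb E|w_{i+1}-w^*|^2-|w_i-w^*|^2\le\eta\Big(-\big(1-\tfrac\varepsilon8\big)L_i+L_i^*+\tfrac{\varepsilon v}8\Big). \tag{2}$$

Now condition only on the first $i-1$ transects, on the event $i\le N$. The predictor $\Phi\cdot w_i$ is then a fixed linear combination of earlier readings. Its mean squared error is at least the posterior variance, so the loop condition gives $\mathbb EL_i>k_{t_i}+\varepsilon v$. That condition also implies $k_{t_i}+\varepsilon v<v$. Lemma 3(b) gives $\mathbb EL_i^*\le k_{t_i}+\varepsilon v/4$. The right side of (2) thus has conditional expectation at most

$$\eta\Big(-\varepsilon v+\frac{\varepsilon v}8+\frac{\varepsilon v}4+\frac{\varepsilon v}8\Big)=-\frac{\eta\varepsilon v}2 .$$

Take expectations and sum over $i\le I$, for any finite $I$. This gives

$$\frac{\eta\varepsilon v}2\sum_{i\le I}\Pr(i\le N)\le\mathbb E|w^*|^2\le v .$$

Hence $\mathbb EN\le16K/\varepsilon^2=O(\varepsilon^{-4}\Gamma B/\ell)$, and $N$ is finite almost surely. Each round costs at most $2\ell$. The accuracy guarantee is the exit condition of the loop. ∎

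**Proof [of Theorem 2].** Our online lower bounds share one construction. A *block* consists of a preview step with no effective constraint, followed by some query steps.

**Lemma 4** *Suppose every tour costs at least $c$. Suppose a plan with no tour at the preview must spend at least $Hc$ to meet the block's relaxed thresholds, where $H$ is a positive integer. Concatenate $4H$ independent copies of the block, keep the queries in one copy, and make all other thresholds trivial. For every online planner, some choice of that copy forces expected cost at least $Hc/2$.*

**Proof.** Choose the active copy uniformly. Fix the planner's coins, the field and the noise. Consider the run in which all thresholds are trivial, and suppose it launches tours at $h$ previews. The actual run agrees with it through the preview of the active copy.

If $h\le2H$, that preview is missed with probability at least $1/2$. Readings from other copies are independent of the active one, so a miss costs at least $Hc$. If $h>2H$, the expected number of tours up to that preview is at least $(1+\dots+h)/(4H)\ge H/2$. In both cases the average cost is at least $Hc/2$. Averaging over the fixed randomness proves the lemma. ∎

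Put

$$M=m^d,\qquad \gamma=\frac1{80\,dmn\sqrt{Mn^d}},\qquad \sigma=\frac{\gamma^{2md}}{8M}.$$

List $\{1,\dots,m\}^d$ as $j_1,\dots,j_M$. Let $Z_1,\dots,Z_M$ be independent circular complex Gaussians with $\mathbb E|Z_h|^2=1$, and define

$$S(x,t)=\sqrt{2/M}\ \mathrm{Re}\sum_{h=1}^MZ_h\,e(ht/M)\,e(\gamma j_h\cdot x).$$

At the preview $t=0$, let $X=S$. At the query steps $t=1,\dots,M$, let $X=S+W$ and $k_t=1/4$, where the $W(x,t)$ are independent with variance $1/8$. The field is spatially stationary, with an envelope of mass $9/8$. Also $\Lambda=\Theta(m\log m)$.

*One tour suffices.* At the preview, traverse $\{1,\dots,2m+1\}^d$ at cost $2\ell$. We have $S(x,0)=\sum_{|j|_\infty\le m}c_je(\gamma j\cdot x)$, with $c_{j_h}=Z_h/\sqrt{2M}$.

In one dimension, the nodes $e(\gamma j)$ for $|j|\le m$ are at least $4\gamma$ apart. The coefficients of each Lagrange polynomial for these nodes therefore have absolute sum at most $\gamma^{-2m}$. Inverting the Vandermonde system in each coordinate estimates every $c_j$ with root mean square error at most $\sigma\gamma^{-2md}$.

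It follows that every $S(x,t)$ can be estimated with root mean square error at most $2M\sigma\gamma^{-2md}=1/4$. Thus $\mathrm{Err}_t\le1/16+1/8<1/4$, and $OPT\le2\ell$.

*Without the preview, every query step needs a tour.* The variables $A_t=S(0,t)$ for $1\le t\le M$ are independent standard normals, because the discrete Fourier transform is unitary. For $x\in\mathcal V$,

$$\|S(x,t)-A_t\|\le2\pi\gamma dmn\le\theta,\qquad\text{where }\theta=\frac1{12\sqrt{Mn^d}} .$$

Consider any linear estimate of $X(x,t)$ from the noiseless values on $\mathcal V$ at the other query steps. Let $\alpha$ be its coefficient vector. If $|\alpha|\ge2$, the contribution of $W$ to its mean squared error is at least $1/2$. Otherwise the contribution of $S$ has norm at least

$$1-\theta\big(1+2\sqrt{Mn^d}\big)\ge3/4 .$$

In both cases the mean squared error is at least $1/2$, which exceeds $k_t+v/8=25/64$.

Lemma 4, with $c=\ell$ and $H=M$, gives ratio at least $M/4$. ∎

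**Proof [of Theorem 3].** *(a)* Let $Y^*$ be the readings of an optimal plan. Fix any finite sequence of further readings $Y=(Y_i)$. Let $p_i$ be the variance of the field value read by $Y_i$, given $Y_1,\dots,Y_{i-1}$. Let $p_i^*$ be its variance given $Y^*$. Expanding mutual information by the chain rule, once over $Y$ and once over $Y^*$, gives

$$\sum_i\ln\frac{p_i+\sigma^2}{p_i^*+\sigma^2}\le2I(Y;Y^*)\le OPT\cdot\ln(1+v_0/\sigma^2). \tag{3}$$

In particular, (3) holds for every finite prefix of a run of Algorithm 2.

Consider a round at time $t$, and put $\bar a=n^{-d}\sum_xa_t(x)\le1$. By the log-sum inequality, the next term on the left of (3) has conditional expectation at least

$$\ln\frac{\mathrm{Err}_t+\bar a\sigma^2}{k_t+\bar a\sigma^2}\ge\ln(1+\varepsilon/2),$$

where we used $\sigma^2\le k_t$. Sum over the first $I$ rounds and let $I\to\infty$. The expected number of rounds is at most $OPT\cdot\ln(1+v_0/\sigma^2)/\ln(1+\varepsilon/2)$. Each round costs $\ell+1$.

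*(b)* Let $b=\lfloor(\ell-1)/2\rfloor$. For $1\le h\le b$, a *wave of index $h$* is a field

$$A\cos(2\pi hx_1/\ell)+A'\sin(2\pi hx_1/\ell)$$

with independent standard normal coefficients. Let $Z_h$ and $Z_{hj}$, for $1\le j\le J$, be mutually independent waves of index $h$. The preview field is $b^{-1/2}\sum_hZ_h$. The query steps are the pairs $(h,j)$ in lexicographic order. Step $(h,j)$ has field $Z_h+8^{-j/2}Z_{hj}$ and threshold $2\cdot8^{-j}$.

A preview tour through $x_1=1,\dots,\ell$ costs $2\ell$. By orthogonality, it estimates the coefficients of each $Z_h$ with uncorrelated errors of variance $2b\sigma^2/\ell\le\sigma^2$. This meets all thresholds.

Without the preview, even exact knowledge of all earlier query steps leaves each coefficient of $Z_h$ with variance

$$\Big(1+\sum_{1\le j'<j}8^{j'}\Big)^{-1}>7\cdot8^{-j}$$

at step $(h,j)$. The variance of the field then exceeds four times the threshold, so a tour is needed. Lemma 4, with $c=\ell$ and $H=bJ$, gives ratio at least $bJ/4$.

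Finally, take $J=1$. The envelope mass is $v=9b/8$, the thresholds are $1/4$, and the variance without a tour is $9/8$. So the lower bound $b/4$ survives an additive slack of $3/4$. That slack equals both $\frac23v_0$ and $\varepsilon v$ for $\varepsilon=2/(3b)$, while $\Lambda=O(\log\ell)$. This proves the two remarks after Theorem 3. ∎

**Proof [of Theorem 4].** Let the sites carry independent stationary first-order autoregressions of variance 1, with squared coefficient $1-n^{-d}$. Take $T=n^d$.

Sweeping all sites every $\lceil n^d/4\rceil$ steps, starting at time 1, keeps every variance at most $\sigma^2+1/4=1/2$. This takes at most four sweeps, each of cost at most $2n^d$. So $OPT\le8T$.

Let $S$ be the sum of the posterior variances under cheapest repair. Its constraint is $S\le\frac34n^d$, so it launches a tour at time 1. One reading reduces $S$ by at most 1, and deleting the last reading of a tour lowers the cost. Hence $S>\frac34n^d-1$ after every repair.

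A step without readings increases $S$ by $1-S/n^d\ge1/4$. A repair therefore occurs at least once in every four steps, for a total cost of at least $\ell T/4$. ∎

**Proof [of Theorem 5].** Let $n$ be large. The preview field is $A\cos(2\pi x_1/n)+A'\sin(2\pi x_1/n)$, with independent standard normal coefficients. The single query step adds independent variables of variance $1/8$ at each site, and has threshold $1/4$.

A preview tour of cost 3 reads at $x_1=1$ and $x_1=2$. The resulting linear system has determinant $\sin(2\pi/n)$. It determines $A$ and $A'$ with root mean square error $O(n\sigma)=O(1/n)$. Thus $OPT\le3$.

A plan that skips the preview and spends $s$ reads at most $s$ sites, all with $x_1\le s$. Even given $A$ and the exact field values at those sites, $A'$ has variance at least

$$\tau=\big(1+8s(2\pi s/n)^2\big)^{-1}.$$

Every unread site then has variance at least $\tau\sin^2(2\pi x_1/n)+1/8$. Therefore

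$$\mathrm{Err}_t\ge\frac\tau2+\frac18-\frac{9s}{8n^d}.$$

For $s\le c_0n^{2/3}$, with $c_0$ a small constant, this is at least $1/2>25/64$. Apply Lemma 4 with $c=1$ and $H=\lfloor c_0n^{2/3}\rfloor$. ∎
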